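# Average Case $L_\infty$-Approximation with Log-Concave Noise: When Does Adaption Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function distributed according to the $r$-fold Wiener measure is to be recovered in the uniform norm from $n$ noisy values. For Gaussian noise, nothing is gained by choosing the sample points adaptively. We find the exact order of the minimal average error for every log-concave noise density and every number of rounds of adaption. The nonadaptive error is governed by the Hellinger distance between translates of the noise, and the fully adaptive error by their Rényi divergence of order $1-1/\ln n$. For uniform noise, adaption reduces the error by a factor of order $(\ln n)^{(2r+1)/(2r+3)}$, which is the largest possible. For beta noise it improves the order if and only if the two parameters are equal and smaller than $2$. In $L_q$ with $q<\infty$ it never improves the order.

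## 1. INTRODUCTION AND MAIN RESULT

A basic question of information-based complexity is whether it pays to let later observations depend on earlier ones. For linear problems with a Gaussian measure, Gaussian noise, and a fixed number of observations, it does not. This was shown by Kadane, Wasilkowski, and Woźniakowski [7], who also gave examples where adaption helps under other assumptions on the noise. We ask which noise distributions make adaption useful for approximating a function, and how useful it then is.

Let $f$ be distributed according to the $r$-fold Wiener measure on $C^r([0,1])$, $r\ge0$. Thus $f^{(r)}=W$ is a Brownian motion and $f^{(j)}(0)=0$ for $j\le r$. We observe

$$y_i=f(t_i)+x_i,$$

where the $x_i$ are independent of each other and of $f$, and have a known log-concave density $\rho$. We take $\rho$ upper semicontinuous. Gaussian, uniform, exponential, and triangular noise are examples.

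The observations are made in at most $R$ *rounds*. The points of each round, and their number, are measurable functions of the data from earlier rounds. Points may be repeated, and the total number of observations never exceeds $n$. The case $R=1$ is nonadaptive information, and $R=\infty$ is unrestricted adaption. For $1\le p<\infty$ and $1\le q\le\infty$, the minimal error is

$$e^p_q(n,R)=\inf\big(\mathbb E\,\|f-\varphi(y)\|_q^p\big)^{1/p},$$

where the infimum is over all such information and all measurable approximations $\varphi$. Throughout, $n\ge 8$ and

$$s=r+\tfrac12,\qquad \ell=\ell_1=\ln n,\qquad \ell_{j+1}=\max\{1,\ln \ell_j\},\qquad \ell_\infty=1 .$$

For Gaussian noise with variance $\sigma^2$, the order of $e^p_q$ for $q<\infty$ is $(\sigma^2/n)^{s/(2s+1)}$; see Plaskota [11] and Ritter [15]. The uniform norm was settled by Plaskota [12], who proved that

$$e^p_\infty(n,1)\asymp(\sigma^2/n)^{s/(2s+1)}\,\ell^{1/2}.\tag{1}$$

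To state the general result, put $\rho_a(x)=\rho(x-a)$ and

$$D_\lambda(a)=-\frac1\lambda\ln\int\rho^{1-\lambda}\rho_a^{\lambda}\,dx\quad(0<\lambda<1),\qquad H(a)=D_{1/2}(a).$$

This is the Rényi divergence of order $1-\lambda$. The function $H$ is even, and as $a\to0$ it is asymptotic to the squared Hellinger distance $\int(\sqrt\rho-\sqrt{\rho_a})^2$. Define

$$G_\infty(a)=D_{1/\ell}(a),\qquad G_R(a)=\max\ \min_{1\le j\le R}\ n^{\lambda_{j-1}}D_{\lambda_j}(a)\quad(R<\infty),\tag{2}$$

where $\lambda_0=0$, $\lambda_R=1/2$, and the maximum is over $\lambda_1,\dots,\lambda_{R-1}\in[1/\ell,1/2]$. In particular, $G_1=H$. Let $\varepsilon_{n,R}$ and $\delta_n$ be the unique positive solutions of

$$n\,\varepsilon^{1/s}\min\{G_R(\varepsilon),G_R(-\varepsilon)\}=\ell^{\,1+1/(2s)}\qquad\text{and}\qquad n\,\delta^{1/s}H(\delta)=1.\tag{3}$$

**Main Theorem.** *For every log-concave density $\rho$ and all $1\le R\le\infty$,*

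$$e^p_\infty(n,R)\asymp\varepsilon_{n,R},\qquad\text{while}\qquad e^p_q(n,R)\asymp\delta_n\quad\text{for }q<\infty .$$

*The implied constants depend only on $r,p,q$. The bounds hold for $n\ge n_0$, where $n_0$ may depend on $\rho$ but not on $R$.*

For Gaussian noise, $D_\lambda(a)=(1-\lambda)a^2/(2\sigma^2)$, and we recover (1). For uniform noise the theorem gives

$$e^p_\infty(n,R)\asymp\Big(\frac{\ell_R}{n}\Big)^{(2r+1)/(2r+3)}(\ln n)^{1/(2r+3)} .\tag{4}$$

For Brownian motion, this is $n^{-1/3}\ln^{2/3}n$ without adaption and $n^{-1/3}\ln^{1/3}n$ with unrestricted adaption. The reason is that a uniform sample reveals, through its range, how accurately it determines the location. Further observations can be sent to the points where the accuracy is poor.

By (5) below, no log-concave noise allows a larger gain. A jump of the density is not sufficient for a gain: for standard exponential noise, $D_\lambda(-\varepsilon)=\varepsilon$ for all $\lambda$, so $\varepsilon_{n,R}$ does not depend on $R$. On the other hand, the gain can be unbounded even for noise with finite Fisher information (Remark 3).

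We now describe the related work that we know. The role of the Hellinger distance in estimating a location parameter is classical [5]; see [2] for recent results. Sequential estimation of one such parameter under a discontinuous density is studied in [4]. The powers of $n$ in our examples are familiar from regression with irregular errors over Hölder classes [3, 6], and Gaussian priors are analyzed for a boundary model with $L_1$-loss in [14]. The papers [3, 6, 14] do not consider adaptive sampling.

Our proofs borrow several ideas. Piecewise polynomial interpolation of repeated observations, and a lower bound by reduction to independent coordinates, come from [12]. Retesting only the unresolved coordinates is used by Malloy and Nowak [8], who compare sequential and nonsequential support recovery for a fixed pair of distributions with finite Kullback–Leibler divergence. In our problem the pair varies with $n$, and that divergence is infinite for all bounded noise. Pensia, Jog, and Loh [10] showed that divergences of order close to one determine the sample size of a single test with very unequal error probabilities. Iterated logarithms, and lower bounds proved round by round, are known in selection problems [1, 9].

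Sections 2 and 3 contain the upper and lower bounds, with the case $q<\infty$ proved in a remark at the end of each. In Section 4 we evaluate the rates for bounded noise.

## 2. THE UPPER BOUND

We begin with properties of the divergences.

**Lemma 1.**

(a) *$D_\lambda(ta)\ge tD_\lambda(a)$ and $G_R(ta)\ge tG_R(a)$ for $t\ge1$.*

(b) *$D_\mu\le D_\lambda\le 2(\mu/\lambda)D_\mu$ for $0<\lambda\le\mu\le1/2$.*

(c) *$H\le G_R\le G_\infty\le\ell H$, and $G_\infty/(2\ell_R)\le G_R\le4\ell H/\ell_R$.*

(d) *$c_\rho a^2\le H(a)\le C_\rho|a|$ for small $|a|$, with $c_\rho>0$.*

*Proof.* By Prékopa's theorem [13], integrating out one variable of a log-concave function gives a log-concave function. Hence $D_\lambda$ is convex in $a$. It vanishes at $0$, and (a) follows.

By Hölder's inequality, $\psi(\lambda)=\lambda D_\lambda(a)$ is nonnegative and concave on $(0,1)$. Thus $\psi(\lambda)/\lambda$ is nonincreasing and $\psi(\lambda)/(1-\lambda)$ is nondecreasing. This gives (b) and the first chain in (c).

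For the second chain we may assume that $R<\infty$. Take $\lambda_j=\ell_{R+1-j}/\ell$ for $1\le j<R$. By (b), $D_{\lambda_j}\ge G_\infty/(2\ell_{R+1-j})$ for $1\le j\le R$. Also $n^{\lambda_{j-1}}\ge\ell_{R+1-j}$ for $j\ge2$. Hence $G_R\ge G_\infty/(2\ell_R)$.

Conversely, for any admissible sequence put $u_j=\lambda_j\ell$ and $T=\max_{j\ge1} u_je^{-u_{j-1}}\ge u_1\ge1$. Since $D_{\lambda_j}\le\ell H/u_j$, the minimum in (2) is at most $\ell H/T$. We claim that $\ell_{R+1-j}\le2u_j+2T$. This holds for $j=R$. It passes from $j$ to $j-1$ because $2u_j+2T\le4Te^{u_{j-1}}$ and $\ln(4T)\le2T$. For $j=1$ we get $\ell_R\le4T$, which proves (c).

Finally, unimodality gives $\|\rho-\rho_a\|_1\sim2|a|\max\rho$. The squared Hellinger distance lies between $\frac14\|\rho-\rho_a\|_1^2$ and $\|\rho-\rho_a\|_1$, so (d) follows. ∎

By dominated convergence, $D_\lambda(a)$ is jointly continuous with values in $[0,\infty]$. It is positive for $a\ne0$. Together with (a), this shows that the equations (3) have unique solutions. Multiplying $\varepsilon$ by $t\ge1$ multiplies the left side of the first equation by at least $t^{(s+1)/s}$. Hence (c) gives

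$$\varepsilon_{n,\infty}\le\varepsilon_{n,R}\le(2\ell_R)^{s/(s+1)}\varepsilon_{n,\infty}.\tag{5}$$

From (c) and (d) we also have, uniformly in $R$,

$$n^{-s/(s+1)-o(1)}\le\varepsilon_{n,R}\le n^{-s/(2s+1)+o(1)}.\tag{6}$$

Put $m_n=(\sqrt\ell/\varepsilon_{n,R})^{1/s}$ and $\gamma=1/(8s+8)$. Then, for large $n$,

$$n\min_\pm G_R(\pm\varepsilon_{n,R})=m_n\ell,\qquad n^{4\gamma}\le m_n\le n^{3/4}.\tag{7}$$

We next construct a nonadaptive approximation. Divide $[0,1]$ into $m$ equal *cells*, and place $r+1$ equally spaced *nodes* in the interior of each, in the same relative positions. For values $z=(z_t)$ at the nodes, let $I_mz$ be the interpolating polynomial of degree at most $r$ on each cell. Let $K=K(r)\ge1$ be the Lebesgue constant. Comparing $f$ with its Taylor polynomial at the left end $t_J$ of a cell $J$, we get

$$\sup_J|f-I_mz|\le K\max_{\text{nodes }t\in J}|z_t-f(t)|+2Km^{-s}\xi_J,\tag{8}$$

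where $\xi_J=\sqrt m\,\sup_{t\in J}|W(t)-W(t_J)|$. The $\xi_J$ are independent, and

$$\mathbb P(\xi_J>v)\le2e^{-v^2/2}.\tag{9}$$

Given $k$ observations of a value $\theta$, let $\hat\theta$ be the midpoint of the compact interval on which the likelihood $\vartheta\mapsto\prod_i\rho(y_i-\vartheta)$ is maximal. The error $\hat\theta-\theta$ depends only on the noise.

**Lemma 2.** *Let $u\ge1$, $kH(\varepsilon)\ge u$, and $m^{-s}\sqrt u\le\varepsilon$. Then*

$$\mathbb P(|\hat\theta-\theta|>v\varepsilon)\le2e^{-uv/2},\qquad v\ge1.\tag{10}$$

*If $z$ consists of these estimates at all nodes, then the right sides $E_J$ of (8) are independent, and*

$$\mathbb P(E_J>3Kv\varepsilon)\le(2r+4)e^{-uv/2},\qquad v\ge1 .$$

*Proof.* If $\hat\theta>\theta+v\varepsilon$, log-concavity implies that the likelihood at $\theta+v\varepsilon$ is at least that at $\theta$. Apply Markov's inequality to the square root of their ratio. The probability of this event is at most $e^{-kH(v\varepsilon)/2}$, which is at most $e^{-uv/2}$ by Lemma 1(a). The other tail is treated in the same way. The second assertion follows from (9) and (10), since distinct cells have no common nodes. ∎

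The adaptive method will check a preliminary approximation by one-sided tests.

**Lemma 3.** *Let $a>0$ and $c\in\mathbb R$. There is a test based on $k$ observations of $\theta$ with the following properties. If $\theta\ge c+a$, it accepts with probability at most $n^{-2}$. If $\theta\le c$, it fails to accept with probability at most $\exp\big(\lambda(2\ell-kD_\lambda(a))\big)$ for every $\lambda\in(0,1)$. The same holds for $a<0$, with both inequalities for $\theta$ reversed.*

*Proof.* Let $Q=\rho_a/\rho$ on the interval $\{\rho>0\}$, with $Q=0$ to the left of it and $Q=\infty$ to the right. By log-concavity, $Q$ is nondecreasing. Accept if $\prod_iQ(y_i-c)\le n^{-2}$, where $0\cdot\infty=0$.

The acceptance probability is nonincreasing in $\theta$, so only the two boundary values need to be checked. For $\theta=c+a$ we have $\mathbb E\,Q(y_i-c)^{-1}\le1$. For $\theta=c$ we have $\mathbb E\,Q(y_i-c)^\lambda=e^{-\lambda D_\lambda(a)}$. Markov's inequality gives both claims. The case $a<0$ follows by reflection. ∎

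**Theorem 1.** *We have $e^p_\infty(n,R)=O(\varepsilon_{n,R})$.*

*Proof.* For large $n$ we have $\ell_{\lfloor\ell\rfloor}=1$, so by (5) we may assume that $R\le\ell$. Let $A=(102(r+1))^s$ and

$$\varepsilon=A\varepsilon_{n,R},\qquad m=\lceil(\sqrt\ell/\varepsilon)^{1/s}\rceil,\qquad B=\ell/\min_\pm G_R(\pm\varepsilon).$$

By Lemma 1, (6), and (7), for large $n$,

$$1\le1/H(\varepsilon)\le B,\qquad 51(r+1)mB\le n.\tag{11}$$

For each sign, let $(\lambda_j^\pm)$ attain the maximum defining $G_R(\pm\varepsilon)$, and put $k_j^\pm=\lceil4\ell/D_{\lambda_j^\pm}(\pm\varepsilon)\rceil$. The last number $k_R=\lceil4\ell/H(\varepsilon)\rceil$ does not depend on the sign, and

$$k_j^\pm\le5Bn^{\lambda^\pm_{j-1}},\qquad k_j^\pm\le k_R\le5\ell B.\tag{12}$$

*The method.* In round 1, compute a preliminary approximation $g$ as in Lemma 2, with the parameters

$$u=\ell^{1/(2s+1)},\qquad m'=\lceil(\sqrt u/\varepsilon)^{1/s}\rceil\le m,\qquad k'=\lceil u/H(\varepsilon)\rceil .$$

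Since $u^{1+1/(2s)}=\ell^{1/(2s)}$, this takes at most $4(r+1)mB$ observations.

All other observations are made at the nodes of the partition into $m$ cells. Each such node $t$ has two *sides*, $+$ and $-$, which are initially open. In round $j<R$, take $k_j^\pm$ fresh observations at $t$ for each open side, and apply Lemma 3 with

$$a=\pm\varepsilon,\qquad c=g(t)\pm3K\varepsilon.$$

Close the side if the test accepts. This can be done already in round 1, since $g$ is needed only to evaluate the test.

In round $R$, take $k_R$ fresh observations at each node that still has an open side, and let $z_t$ be the maximum likelihood estimate. At the other nodes put $z_t=g(t)$. The output is $I_mz$. If a round would bring the total number of observations above $n$, stop and output $g$ instead. By (11) and (12), this cannot happen in round 1.

*The number of observations.* Consider the method without this stopping rule. By (12), each node uses at most $10\ell^2B$ observations. Call a node *good* if $|g(t)-f(t)|\le3K\varepsilon$.

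For the $m'$ preliminary cells, the events $E_J>3K\varepsilon$ are independent and have probability at most $(2r+4)e^{-u/2}\le\ell^{-2}/2$. By (6), $m'$ is at least a positive power of $n$. Hoeffding's inequality therefore shows that, with probability at least $1-1/n$, at most $m'/\ell^2$ of these events occur. A preliminary cell meets at most $3m/m'$ of the $m$ cells. So at most $3(r+1)m/\ell^2$ nodes are not good, and they use at most $30(r+1)mB$ observations.

Now condition on $f$ and $g$. The numbers of observations used at different nodes are then independent. At a good node, the test of round $j$ fails to accept with probability at most $n^{-2\lambda_j^\pm}\le e^{-1}n^{-\lambda_j^\pm}$. Hence a given side is open at the start of round $j$ with probability at most $e^{1-j}n^{-\lambda_{j-1}^\pm}$. By (12), the expected number of observations at the node is at most

$$2\sum_{j\ge1}5Be^{1-j}\le16B .$$

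By Hoeffding's inequality again, the good nodes use at most $17(r+1)mB$ observations with probability at least $1-1/n$. Adding the three contributions and using (11), we see that the method is stopped with probability at most $2/n$.

*The error.* There are at most $2(r+1)m\ell\le n$ tests. By Lemma 3, the probability that some side is closed although $\pm(f(t)-g(t))\ge(3K+1)\varepsilon$ is at most $1/n$. Let $\mathcal F$ be the event that this happens or that the method is stopped. Then $\mathbb P(\mathcal F)\le3/n$.

Imagine that the samples of round $R$ are generated at all nodes, whether used or not, and let $\hat z_t$ be the resulting estimates. Put

$$Z=\max_t|\hat z_t-f(t)|+\max_Jm^{-s}\xi_J,\qquad Y=\sup|f-g|.$$

By (8), the error is at most

$$K(3K+1)\varepsilon+2KZ+KY\mathbf 1_{\mathcal F}.$$

Using (9), and (10) with $u=\ell$, we get $\mathbb P(Z>2v\varepsilon)\le n^{1-v/2}$ for $v\ge1$. Thus $(\mathbb EZ^p)^{1/p}=O(\varepsilon)$. Lemma 2 gives $\mathbb P(Y>3Kv\varepsilon)\le ne^{-v/2}$, so $(\mathbb EY^{2p})^{1/(2p)}=O(\ell\varepsilon)$. By the Cauchy–Schwarz inequality, the last term contributes $O(\ell\varepsilon n^{-1/(2p)})=O(\varepsilon)$. ∎

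*Remark 1.* For $q<\infty$, one round suffices. Apply Lemma 2 with

$$u=1,\qquad \varepsilon=(4r+4)^s\delta_n,\qquad m=\lceil\varepsilon^{-1/s}\rceil,\qquad k=\lceil1/H(\delta_n)\rceil.$$

For large $n$ this takes $(r+1)mk\le n$ observations. With $\bar q=\max\{p,q\}$ we have $\mathbb E\|f-I_mz\|_{\bar q}^{\bar q}\le m^{-1}\sum_J\mathbb EE_J^{\bar q}=O(\varepsilon^{\bar q})$. Hence $e^p_q(n,1)=O(\delta_n)$.

## 3. THE LOWER BOUND

We reduce approximation to the following *bit problem*, with parameters $M$, $a\ne0$, and $0<\eta\le1/2$. There are $M$ independent bits with $\mathbb P(\omega_i=1)=\eta$. To make an observation, one chooses $i$ and $v\in[0,1]$ and receives $y=va\omega_i+x$, where $x$ is fresh noise with density $\rho$.

Let $\Lambda_i$ be the product of the ratios $\rho(y-va)/\rho(y)$ over all observations of bit $i$. We call the bit *$b$-undecided* if $|\ln\Lambda_i|\le b$ at the end.

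Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $0\le\phi\le1$.

**Lemma 4.** *Let $M$ be sufficiently large, and put*

$$\tau=(4M)^{-s}/\|\phi^{(r+1)}\|_2,\qquad \eta=\tfrac12e^{-a^2/\tau^2}.$$

*Suppose that every strategy for the bit problem with $R$ rounds and at most $n$ observations leaves at least $N$ bits $b$-undecided with probability at least $1/2$. Then, with $c=c(r)>0$,*

$$e^1_\infty(n,R)\ge c|a|\min\{1,N\eta e^{-b}\},\qquad e_1^1(n,R)\ge c|a|\,N\eta e^{-b}/M .$$

*Proof.* Let $m=4M$ and $\phi_i(t)=\phi(mt-i+1)$ for $1\le i\le m$. The functions $\tau\phi_i^{(r+1)}$ are orthonormal in $L_2$. Hence

$$f=f_0+\sum_{i=1}^m\theta_i\phi_i,\qquad\theta_i=\tau^2\int_0^1\phi_i^{(r+1)}\,dW,$$

where the $\theta_i$ are independent $\mathcal N(0,\tau^2)$ variables, independent of $f_0$.

Let $I=[-\tau/2,\tau/2]$. The density of $\theta_i$ is at least $1/(3\tau)$ on $I$. On $a+I$ it is at least $\eta/(3\tau)$, since there $x^2\le2a^2+\tau^2/2$. It therefore dominates one third of the density of $U_i+a\omega_i$, where $U_i$ is uniform on $I$ and independent of the bit $\omega_i$. So we may generate the $\theta_i$ as follows. With probability $1/3$, cell $i$ is *active* and $\theta_i=U_i+a\omega_i$. Otherwise $\theta_i$ is drawn from the remaining part of its law.

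With probability at least $1/2$ there are at least $M$ active cells. In that case, condition on all variables used to generate $f$, except the bits of the first $M$ active cells. After known terms are subtracted, an observation at a point $t$ in one of these cells is an observation of its bit with $v=\phi_i(t)$. Any other observation corresponds to $v=0$. Thus any information for $f$ becomes a strategy for the bit problem.

Since the choices of $i$ and $v$ are functions of past data, the likelihood factors over the bits. Given the data, the bits are therefore independent, with odds $\eta\Lambda_i/(1-\eta)$. Each value of a $b$-undecided bit has posterior probability at least $\eta e^{-b}/2$.

The two candidates for $f$ on cell $i$ differ by $a\phi_i$. Guess $\omega_i$ by taking the candidate nearer to the approximation in the $L_1$-norm on that cell. A wrong guess forces an $L_1$-error of at least $|a|\|\phi\|_1/(2m)$ on the cell, and hence a uniform error of at least $|a|\|\phi\|_1/2$.

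Given data with at least $N$ undecided bits, the expected number of wrong guesses is at least $N\eta e^{-b}/2$. The probability of at least one wrong guess is at least $1-\exp(-N\eta e^{-b}/2)$. Both bounds follow. ∎

The next two lemmas produce undecided bits. The first allows unrestricted adaption, and the second concerns a single round. A *zero bit* is one with $\omega_i=0$. For large $M$, there are at least $M/3$ zero bits with probability at least $3/4$.

For an observation of a zero bit, Lemma 1(a) shows that the factor $X=\rho(y-va)/\rho(y)$ satisfies, conditionally on the past,

$$\mathbb EX\le1,\qquad\mathbb EX^\lambda=e^{-\lambda D_\lambda(va)}\ge e^{-\lambda D_\lambda(a)}.\tag{13}$$

**Lemma 5.** *Let $M$ be sufficiently large, $0<\lambda\le1/2$, and $1-\lambda-e^{-\lambda b}>0$. If*

$$Me^{-b}+\frac{e^{\lambda b}\,n\lambda D_\lambda(a)}{1-\lambda-e^{-\lambda b}}\le\frac M{48},\tag{14}$$

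*then every strategy with at most $n$ observations leaves at least $M/4$ bits $b$-undecided with probability at least $1/2$.*

*Proof.* Fix $i$ and condition on $\omega_i=0$. Let $n_i$ be the number of observations of bit $i$. Stop its running likelihood ratio when it first leaves $[e^{-b},e^b]$, or at the end if it never does, and call the stopped value $\Lambda$. By (13),

$$\mathbb E\Lambda\le1,\qquad1-\mathbb E\Lambda^\lambda\le e^{\lambda b}\lambda D_\lambda(a)\,\mathbb En_i .$$

For the second inequality, note that each observation of the bit before stopping decreases the $\lambda$th power of the ratio by at most $e^{\lambda b}\lambda D_\lambda(a)$ in conditional expectation.

The first inequality gives $\mathbb P(\Lambda>e^b)\le e^{-b}$. The function

$$\Phi(x)=1-\lambda+\lambda x-x^\lambda$$

is nonnegative on $[0,\infty)$ and is at least $1-\lambda-e^{-\lambda b}$ on $[0,e^{-b}]$. Since $\mathbb E\Phi(\Lambda)\le1-\mathbb E\Lambda^\lambda$, we obtain

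$$\mathbb P(\Lambda<e^{-b})\le\frac{e^{\lambda b}\lambda D_\lambda(a)\,\mathbb En_i}{1-\lambda-e^{-\lambda b}} .$$

Multiply by $\mathbb P(\omega_i=0)$ and sum over $i$. The expected number of zero bits that are not $b$-undecided is at most the left side of (14). With probability at least $3/4$, this number is therefore at most $M/12$. Since $M/3-M/12=M/4$, the lemma follows. ∎

**Lemma 6.** *Let $\Lambda$ be the likelihood ratio of at most $k$ observations of a zero bit, with the values of $v$ fixed in advance. If $0<\mu\le1/2$, $\mu b\ge3$, and $kD_\mu(a)\le b/2$, then*

$$\mathbb P(|\ln\Lambda|\le b)\ge4e^{-2\mu b}.$$

*Proof.* By (13), $\mathbb E\Lambda\le1$ and $\mathbb E\Lambda^\mu\ge e^{-\mu b/2}\ge4e^{-\mu b}$. The event $\Lambda<e^{-b}$ contributes at most $e^{-\mu b}$ to $\mathbb E\Lambda^\mu$. The event $\Lambda>e^b$ contributes at most $e^{-(1-\mu)b}\le e^{-\mu b}$. If $P$ is the probability of the remaining event, Hölder's inequality bounds its contribution by $P^{1-\mu}\le P^{1/2}$. Hence $P^{1/2}\ge2e^{-\mu b}$. ∎

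**Theorem 2.** *We have $e^p_\infty(n,R)=\Omega(\varepsilon_{n,R})$.*

*Proof.* It suffices to treat $p=1$. Choose $\varepsilon^*=\pm\varepsilon_{n,R}$ so that $G=G_R(\varepsilon^*)$ is the minimum in (3), and write $d_\lambda=D_\lambda(\varepsilon^*)$. In Lemma 4 take

$$M=\lceil Am_n\rceil,\qquad |a|=\tau\sqrt{\gamma\ell},\qquad b=\gamma\ell,$$

where $a$ has the sign of $\varepsilon^*$ and $A\ge48/\gamma$ is a large constant depending only on $r$. Then $|a|$ is of order $A^{-s}\varepsilon_{n,R}$, so $|a|\le\varepsilon_{n,R}$ for large $A$. By Lemma 1(a) and (7),

$$D_\lambda(a)\le d_\lambda,\qquad nG/M\le\ell/A,\qquad M\ge n^{4\gamma},\qquad\eta e^{-b}=n^{-2\gamma}/2.\tag{15}$$

It is thus enough to verify the hypothesis of Lemma 4 with $N=n^{3\gamma}/3$. Put $\kappa=6/\gamma$.

*Case 1: $d_{\kappa/\ell}\le2G$.* This always holds when $R=\infty$. By Lemma 1(b), $d_{1/\ell}\le4\kappa G$. Take $\lambda=1/\ell$ in Lemma 5, so that $\lambda b=\gamma$. By (15), the left side of (14) is at most $M(n^{-\gamma}+C/A)$, where $C=C(r)$. For large $A$ and $n$ the lemma applies, and it gives $M/4\ge N$ undecided bits.

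*Case 2: $d_{\kappa/\ell}>2G$.* Here $R<\infty$. Put $\mu_0=0$. We choose $\mu_1,\dots,\mu_R\in(\kappa/\ell,1/2)$ successively so that

$$n^{\mu_{j-1}}d_{\mu_j}=2G,\qquad1\le j\le R.\tag{16}$$

To see that this is possible, consider the continuous function $\mu\mapsto n^{\mu_{j-1}}d_\mu$. It exceeds $2G$ at $\kappa/\ell$. It is smaller than $2G$ at $1/2$, since otherwise the sequence $(\mu_1,\dots,\mu_{j-1},\frac12,\dots,\frac12)$ in (2) would give $G\ge2G$.

Let $u_j=\mu_j\ell$. For $j\ge2$ we have $d_{\mu_j}<d_{\mu_1}$, and so $\mu_j>\mu_1$. Lemma 1(b) now gives

$$e^{u_{j-1}}=d_{\mu_1}/d_{\mu_j}\le2u_j/u_1 .$$

Since $u_1\ge\kappa\ge2$, it follows that $u_j\ge2u_{j-1}$. Hence $u_j\ge2^{j-1}\kappa$ for $j\ge1$, and in particular $R\le\ell$.

Put $b_j=2^{-j}\gamma\ell$. Then $\sum_jb_j\le b$ and $\mu_jb_j\ge3$. For $0\le j\le R$ define

$$N_j=\frac M3\exp\Big(-2\sum_{i=1}^j\mu_ib_i\Big)\ \ge\ \frac M3\,n^{-2\gamma\mu_j}\ \ge\ N .$$

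Let $S_0$ be the set of zero bits. Let $S_j$ consist of those bits in $S_{j-1}$ whose likelihood ratio from round $j$ alone lies in $[e^{-b_j},e^{b_j}]$. All bits in $S_R$ are $b$-undecided.

Condition on all bits and on the first $j-1$ rounds, and suppose that $|S_{j-1}|\ge N_{j-1}$. The choices for round $j$ are now fixed. At least half of the bits in $S_{j-1}$ receive at most $k=2n/N_{j-1}$ observations in this round. By (15) and (16),

$$kD_{\mu_j}(a)\le\frac{12nG}{M}\,n^{-(1-2\gamma)\mu_{j-1}}\le\frac{12\ell}A\,e^{-u_{j-1}/2}\le\frac{12\ell}{A}\,2^{1-j}\le\frac{b_j}2 .$$

By Lemma 6, each of these bits belongs to $S_j$ with probability at least $4e^{-2\mu_jb_j}$, independently of the others. The expected number that do so is at least $2N_j$. Chernoff's bound shows that $|S_j|\ge N_j$ except with probability at most $e^{-N_j/4}$.

It follows that $|S_R|\ge N$ with probability at least $3/4-\ell e^{-N/4}$, which exceeds $1/2$ for large $n$. ∎

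*Remark 2.* For $q<\infty$, take $M=\lceil A\delta_n^{-1/s}\rceil$, $a=\tau$, $\lambda=1/2$, and $b=5$. Then $\eta=1/(2e)$, and $a$ is of order $A^{-s}\delta_n$. For large $A=A(r)$ we have $a\le\delta_n$, so (3) gives $nH(a)\le M/A$. Since $e^{-5}<1/96$, condition (14) holds if $A$ is large enough. Lemmas 4 and 5 yield

$$e^p_q(n,\infty)\ge e^1_1(n,\infty)=\Omega(\delta_n).$$

This completes the proof of the Main Theorem.

## 4. BOUNDED NOISE

For many bounded distributions, the benefit of adaption can be read off from the mass near the two endpoints. In this section the implied constants may depend on $\rho$. Let $\Delta(x)=\min\{x,1-x\}$.

**Lemma 7.** *Suppose that $\rho$ has support $[0,1]$ and that $\rho^{1/\nu}$ is concave there for some $\nu>0$. Then, uniformly in $n$ and small $\varepsilon>0$,*

$$\min_\pm G_\infty(\pm\varepsilon)\asymp H(\varepsilon)+\ell\,\min\Big\{\int_0^\varepsilon\rho,\ \int_{1-\varepsilon}^1\rho\Big\},\tag{17}$$

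*and*

$$\int_0^\varepsilon\rho\ \le\ H(\varepsilon)\ \le\ C\int_0^1\rho\,\min\{1,\varepsilon/\Delta\}^2.\tag{18}$$

*Proof.* Put $F(\varepsilon)=\int_0^\varepsilon\rho$ and let $\lambda\le1/2$. Hölder's inequality gives $\int\rho^{1-\lambda}\rho_\varepsilon^\lambda\le(1-F(\varepsilon))^{1-\lambda}$. Hence $D_\lambda(\varepsilon)\ge F(\varepsilon)/(2\lambda)$, which includes the first inequality in (18). Also $D_\lambda\ge H$.

For an upper bound, note that $\lambda D_\lambda(\varepsilon)\le H(\varepsilon)\le1$ for small $\varepsilon$. Thus

$$\lambda D_\lambda(\varepsilon)\le2\big(1-e^{-\lambda D_\lambda(\varepsilon)}\big)=2\int\big((1-\lambda)\rho+\lambda\rho_\varepsilon-\rho^{1-\lambda}\rho_\varepsilon^\lambda\big).$$

For $x\ge2^{-\nu}$, the function $\Phi$ from Lemma 5 satisfies $\Phi(x)\le\lambda(x-1-\ln x)\le C\lambda(\sqrt x-1)^2$. So the set where $\rho_\varepsilon\ge2^{-\nu}\rho$ contributes $O(\lambda H(\varepsilon))$ to the integral. By concavity, the complement of this set lies in $[0,2\varepsilon]$. On the complement the integrand is at most $\rho$, and concavity also gives $F(2\varepsilon)\le2^{\nu+1}F(\varepsilon)$. Therefore

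$$D_\lambda(\varepsilon)\asymp H(\varepsilon)+F(\varepsilon)/\lambda .$$

Together with its mirror image, this proves (17).

Finally, if $\Delta(x)\ge2\varepsilon$, then $\rho_\varepsilon(x)/\rho(x)$ lies between $(1-\varepsilon/\Delta(x))^\nu$ and $(1+\varepsilon/\Delta(x))^\nu$. At such points $(\sqrt\rho-\sqrt{\rho_\varepsilon})^2\le C\rho\,\varepsilon^2/\Delta^2$. The other points contribute at most $2\int_{\Delta\le3\varepsilon}\rho$ to the squared Hellinger distance. This proves the second inequality in (18). ∎

**Theorem 3.** *Let $\rho(x)$ be proportional to $x^{\alpha-1}(1-x)^{\beta-1}$ on $[0,1]$, where $1\le\alpha\le\beta$. Then, uniformly in $1\le R\le\infty$,*

$$e^p_\infty(n,R)\asymp\begin{cases}(\ell_R/n)^{s/(\alpha s+1)}\,\ell^{1/(2\alpha s+2)},&\alpha=\beta<2,\\[2pt](\ell/n)^{s/(\alpha s+1)}\,\ell^{1/(2\alpha s+2)},&\alpha<2,\ \alpha<\beta,\\[2pt] n^{-s/(2s+1)}\,\ell^{1/(4s+2)},&\alpha=2,\\[2pt] n^{-s/(2s+1)}\,\ell^{1/2},&\alpha>2.\end{cases}$$

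*In particular, adaption improves the order if and only if $\alpha=\beta<2$. In that case, $R=R(n)$ rounds attain the fully adaptive order if and only if $\ell_{R(n)}$ is bounded.*

*Proof.* Lemma 7 applies with $\nu=\alpha+\beta$. We first check the classical estimates

$$H(\varepsilon)\asymp\begin{cases}\varepsilon^\alpha,&\alpha<2,\\ \varepsilon^2\ln(1/\varepsilon),&\alpha=2,\\ \varepsilon^2,&\alpha>2.\end{cases}$$

The upper bounds follow from (18). The lower bound follows from (18) if $\alpha<2$, and from Lemma 1(d) if $\alpha>2$. If $\alpha=2$, we use $\sqrt{\rho(x)}-\sqrt{\rho(x-\varepsilon)}\ge c\varepsilon x^{-1/2}$ for $\varepsilon\le x\le x_0$, with a fixed small $x_0$.

Now let $\varepsilon=\varepsilon_{n,R}$. By (6), $\ln(1/\varepsilon)\asymp\ell$. The last term in (17) is of order $\ell\varepsilon^\beta$, and this is $O(H(\varepsilon))$ unless $\alpha=\beta<2$. Hence Lemma 1(c) gives $\min_\pm G_R(\pm\varepsilon)\asymp H(\varepsilon)$ in the last three cases.

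If $\alpha=\beta<2$, then $G_\infty(\pm\varepsilon)\asymp\ell H(\varepsilon)$. The two bounds in the second chain of Lemma 1(c) then agree, so $G_R(\pm\varepsilon)\asymp\ell\varepsilon^\alpha/\ell_R$. Substitution in (3) gives the four rates. ∎

The case $\alpha=\beta=1$ is (4).

*Remark 3.* Finite Fisher information does not exclude an unbounded gain from adaption. Let

$$V(t)=\sum_{j\ge1}\frac{j^{-2}}{\cosh((t-2^j)/4)},\qquad w(x)=xV(\ln(1/x)),$$

and let $\rho(x)$ be proportional to $w(x)w(1-x)$ on $(0,1)$. For $v=\ln V$ we have $|v'|\le1/4$ and $|v''|\le1/8$. With the derivatives of $v$ evaluated at $\ln(1/x)$,

$$\frac{(\sqrt w)''}{\sqrt w}=\frac{v'^2+2v''-1}{4x^2}<0 .$$

Thus $\rho^{1/4}$ is a geometric mean of two concave functions, and Lemma 7 applies.

Since $V$ is integrable, $\int_0^1\rho/\Delta^2<\infty$. As $\rho$ vanishes at both endpoints and $|\rho'/\rho|=O(1/\Delta)$, the Fisher information is finite. By (18) and Lemma 1(d), $H(\varepsilon)\asymp\varepsilon^2$. Hence $e_\infty^p(n,1)\asymp n^{-s/(2s+1)}\ell^{1/2}$, exactly as for Gaussian noise.

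On the other hand, for $a_j=\exp(-2^j)$ each endpoint interval of length $a_j$ has mass at least $ca_j^2/j^2$. Take

$$n=n_j=\big\lceil a_j^{-2-1/s}\,2^{j/(2s)}j^2\big\rceil ,$$

so that $\ell\asymp2^j$. By (17), at $\varepsilon=a_j$ the left side of the first equation in (3) is at least $c\,\ell^{1+1/(2s)}$. Hence $\varepsilon_{n,\infty}=O(a_j)$. Along the sequence $n_j$ we obtain

$$\frac{e^p_\infty(n,\infty)}{e^p_\infty(n,1)}=O\bigg(\Big(\frac{(\ln\ln n)^2}{\ln n}\Big)^{s/(2s+1)}\bigg)\longrightarrow0 .$$
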